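# The Price of a Fixed Plan in Planar Routing with Vehicle-Customer Coordination

Claude

*Autonomous unpublished manuscript*

When customers walk to meet a vehicle, the operator can re-plan whenever walking limits change, or keep the order of service and move only the stops. This paper determines how much the second option must lose when the order is well chosen. We minimize completion time in the $\ell_1$ or $\ell_2$ plane, with one vehicle serving all $n$ customers, fixed dropoff locations and no deadlines. First, for a single collection trip, one sequence is within a factor $1+\varepsilon$ of optimal without walking, and within $O(1/\varepsilon)$ for every common walking limit and speed. This trade-off is tight for $\varepsilon\ge n^{-1/2}$. Second, the single-trip loss stays bounded when limits vary across locations with any fixed Lipschitz constant below 1, but is $\Theta(\log n)$ at Lipschitz constant 1. Third, for dial-a-ride with a common walking limit, capacity $Q$ and $k$ destinations, the best fixed plan loses a factor $O(\min\{k,Q,n^{1/5}\})$. Each of these three bounds is tight in its own parameter.

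*Key words:* Vehicle-customer coordination; Dial-a-ride; Universal tours; Worst-case analysis.

## 1. Introduction

Many ride-sharing and shuttle services ask riders to walk to their pickup point. Zhang et al. (2023) model this as routing with vehicle-customer coordination (VCC) and distinguish two levels of decisions. *Downstream* decisions set the time and place of each stop. *Upstream* decisions set who is served, by which vehicle and in what order. In their offline dial-a-ride experiments, keeping the order that is optimal without walking and moving only the stops raises profit by less than 1%. Full re-optimization raises it by 5–35%.

That comparison tests one particular order, chosen without regard to walking. It does not tell us whether upstream decisions have to be revised, or only have to be made better at the outset. *Is there one order of service that stays near-optimal however far and however fast the customers walk?* Such an order could be fixed once, leaving only a convex problem to solve when walking conditions change.

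We call the worst-case loss of the best fixed order the *price of a fixed plan*. We determine it up to constant factors in the plane, when all customers must be served, dropoff locations are fixed and there are no deadlines.

- *One trip, slowly varying limits* (Section 4.1). One sequence is $(1+\varepsilon)$-optimal without walking and $O(\varepsilon^{-1}(1-\theta)^{-2})$-optimal for all $\theta$-Lipschitz walking limits with $\theta<1$. By contrast, a sequence that is exactly optimal without walking can lose a factor $\Theta(\sqrt n)$ under a common limit.
- *One trip, arbitrary limits* (Section 4.2). The condition $\theta<1$ is sharp. For 1-Lipschitz limits, and for unrestricted limits, the worst-case price is $\Theta(\log n)$.
- *Dial-a-ride, common limit* (Section 5). With one destination, the price is bounded for every capacity. In general, its worst case is $\Theta(n^{1/5})$ in the number of customers, $\Theta(k)$ in the number of destinations, and $\Theta(Q)$ in the capacity. It remains polynomial in $n$ when walks are limited to any fixed fraction of the trip length.

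For operators, these results separate two sources of gains from re-optimization. In a shuttle service with one destination and a common limit, gains beyond a constant factor can only come from a poor initial plan. In many-to-many service, they can be unavoidable. Our bounds are worst-case, with large constants, and do not predict percentages on typical instances.

## 2. Literature Review

*Routing with flexible stops.* Gambella et al. (2018), Zhang et al. (2023) and Paradowski et al. (2026) give optimization algorithms for customers who move to meet a vehicle. Golak et al. (2025) study collaboration on a line. Without speed constraints, a single trip is a traveling salesman problem (TSP) with neighborhoods (Arkin and Hassin 1994, Dumitrescu and Mitchell 2003). Cachon et al. (2026) characterize when a fixed covering route is order-optimal under dynamic arrivals. In all these works, the route is designed for known flexibility. We are not aware of earlier bounds for one plan evaluated under all walking limits.

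*Universal solutions.* The universal TSP seeks one order that is good for every subset of points, which corresponds to limits in $\{0,\infty\}$. Space-filling curves achieve ratio $O(\log n)$ (Platzman and Bartholdi 1989), and our logarithmic upper bound adapts their argument. Our lower bound uses backtracking along a line at many scales, an idea of Bertsimas and Grigni (1989) developed by Hajiaghayi et al. (2006) and Kravaris (2024). It holds on $n$-point grids, where the universal TSP admits ratio $O(\log n/\log\log n)$ (Christodoulou and Sgouritsa 2017). General walking limits are therefore strictly harder than subsets. Our positive results resemble simultaneous approximation in network design (Khuller et al. 1995, Goel and Post 2012), where the points to be connected stay fixed.

*Geometric decomposition.* We use the patching argument of Karp (1977). Algorithm 1 is a quadtree version of the splitting of dense regions by Bartal et al. (2016); our contribution is to show that its output works for all slowly varying limits at once. Radial partitions and load-based lower bounds come from Haimovich and Rinnooy Kan (1985). Batching requests by origin and destination regions is standard in dial-a-ride approximation (Charikar and Raghavachari 1998, Gupta et al. 2010).

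## 3. Fixed Plans with Vehicle-Customer Coordination

### 3.1. Problem statement

Distances are measured in the $\ell_1$ or $\ell_2$ norm on $\mathbb R^2$. An instance has a depot $O$, a capacity $Q$, and $n$ single-passenger requests with homes $H_j$ and goals $G_j$. A *plan* $\sigma$ orders the $2n$ pickups and dropoffs so that each pickup precedes its dropoff and at most $Q$ customers are on board.

A *profile* $W=(W_1,\dots,W_n)$ lists the walking limits. Customers can walk from time 0 at speed $S\in(0,1)$. The vehicle starts at $O$, has speed 1, and may wait. It can pick up customer $j$ at location $M_j$ and time $v_j$ if
$$\|M_j-H_j\|\le \min\{W_j,\;Sv_j\}.$$
It must drop the customer off at $G_j$. Let $T_\sigma(W,S)$ be its earliest return time to $O$ under plan $\sigma$, and let $T^*=\min_\sigma T_\sigma$.

This is the dial-a-ride model of Zhang et al. (2023) with mandatory service, no deadlines and a common start and end point. Extra vehicles would not reduce total time, since their routes can be concatenated.

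A profile has *slope at most $\theta$* if $|W_i-W_j|\le\theta\|H_i-H_j\|$ for all $i,j$. It is *uniform* if all limits equal one number $w$.

**DEFINITION 1.** The *regret* of $\sigma$ on a class of profiles is the supremum of $T_\sigma(W,S)/T^*(W,S)$ over that class and over $S$, with $0/0=1$. The *price* of an instance is the least regret of any plan.

All our lower bounds also hold at each fixed speed $S$, after multiplication by $S$.

### 3.2. Preliminary results

Let $L_\sigma(W)$ be the shortest route length under $\sigma$ when only $\|M_j-H_j\|\le W_j$ is imposed, and let $L^*=\min_\sigma L_\sigma$. Lemma 1 removes the speed from the analysis. The proofs for this section are in EC.1.

**LEMMA 1.** *We have $L_\sigma(W)\le T_\sigma(W,S)\le L_\sigma(W)+\max_jW_j/S$. If $L_\sigma\le\rho L^*$ on a class of profiles that is closed under capping all limits at a constant, then $\sigma$ has regret at most $\rho+1$ on that class.*

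Capping does not increase the slope, so Lemma 1 applies to all our classes. Next, write $|\Gamma|$ for the length of a curve and $|\Gamma\cap U|$ for the length it travels in a set $U$.

**LEMMA 2 (after Karp 1977).** *Let $\Gamma$ be a closed polygon that travels length $\ell$ in the interior of an axis-parallel square $B$ of side $a$.*

*(i) Some closed curve of length at most $\ell+6a$ contains $\partial B$ and $\Gamma\cap B$. It is at least as close as $\Gamma$ to every point of $B$.*

*(ii) If $\Gamma$ meets $B$, some closed curve of length at most $|\Gamma|-\ell+6a$ contains $\partial B$ and $\Gamma\setminus B$.*

## 4. Single-Trip Routing with a Fixed Sequence

In a *single-trip* instance, $Q\ge n$ and every goal is $O$. A plan then reduces to a pickup sequence $\pi$. Let $t(X)$ be the length of a shortest tour through a finite set $X$. The proofs for this section are in EC.2.

### 4.1. Slowly varying walking limits

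Place $O$ at the origin and scale so that $\max_j\|H_j\|=1$. A *cell* is a half-open square in the quadtree of $[-2,2)^2$. A cell $B$ of side $a_B$ has diameter at most $2a_B$. Customers who share a home are served consecutively.

**Algorithm 1** (fixed sequence). *Input:* the homes and $\varepsilon\in(0,1]$.

1. Set $K=28/\varepsilon$ and mark all homes active.
2. Scan the cells that have homes in at least two children, descendants first. Let $X_B$ be the set of active homes in the current cell $B$. If $t(X_B)>Ka_B$, call $B$ *heavy* and deactivate all of $X_B$ except one point $p_B$.
3. Take a shortest tour through $O$ and the remaining active homes.
4. Scan the heavy cells, ancestors first. Replace $p_B$ in the sequence by a shortest tour of $X_B$ starting at $p_B$.

**THEOREM 1.** *For every single-trip instance, the sequence $\pi$ of Algorithm 1 is $(1+\varepsilon)$-optimal without walking. For every $\theta<1$, every profile $W$ of slope at most $\theta$ and every $S$,*
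$$T_\pi(W,S)\le \frac{C}{\varepsilon(1-\theta)^2}\,T^*(W,S),$$
*where $C$ is an absolute constant.*

SKETCH OF THE PROOF (FOR DETAILS, SEE EC.2.1). Call a cell *small* if all its customers can walk across it. The algorithm does not know which cells are small, but its output is unchanged if they are scanned first. After that scan, it builds a nearly optimal tour of the surviving homes, and every other customer can walk to one of them. The survivors in a small cell have a short tour. The slope condition lets us charge these short tours to the optimal route. □

**REMARK 1.** With 2-approximate tours and $K=56$, Algorithm 1 runs in polynomial time and has regret $O((1-\theta)^{-2})$.

Proposition 1 shows that the dependence on $\varepsilon$ is optimal. The case $\varepsilon=0$ is the fixed-sequence benchmark of Zhang et al. (2023).

**PROPOSITION 1.** *Let $\varepsilon\in[0,1]$. Among sequences that are $(1+\varepsilon)$-optimal without walking, the least regret on uniform profiles is $\Theta(\min\{1/\varepsilon,\sqrt n\})$ in the worst case over single-trip instances.*

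### 4.2. Arbitrary walking limits

At slope 1, no sequence has the guarantee of Theorem 1.

**THEOREM 2.** *The worst-case price of single-trip instances is $\Theta(\log n)$, both on profiles of slope at most 1 and on all profiles.*

In the lower bound, the homes form a grid and each customer is willing to walk exactly as far as one straight road. The optimal route follows that road. When the road is chosen at random, any fixed sequence must double back along it at many scales.

## 5. Dial-A-Ride with a Fixed Plan

We now allow any capacity and any goals, and consider uniform profiles. The proofs for this section are in EC.3.

### 5.1. Common destination

Sort the customers by distance to their common goal, form trips of $Q$ consecutive customers, and order each trip by Algorithm 1.

**THEOREM 3.** *If all customers have the same goal, the price on uniform profiles is bounded by an absolute constant, for every capacity.*

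### 5.2. Multiple destinations

With several goals, a plan must decide whether to pool customers by home or by goal. Lemma 3 shows that it cannot do both.

**LEMMA 3.** *Suppose that $n=2EQ$ for an integer $E$, and that no two customers share both home and goal. In any plan, let $X$ count the changes of home between successive pickups, and let $Y$ count the changes of goal between successive dropoffs. Then $(X+E)(Y+E)\ge E^2Q$.*

Changes of home are costly when nobody walks. Changes of goal dominate when customers can gather. This conflict drives our main dial-a-ride result.

**THEOREM 4.** *On uniform profiles, an instance with $n$ customers, capacity $Q$ and at most $k$ distinct goals has price $O(\min\{k,Q,n^{1/5}\})$. When only one of these parameters is bounded, the worst-case price is $\Theta(k)$, $\Theta(Q)$ or $\Theta(n^{1/5})$, respectively.*

SKETCH OF THE PROOF (FOR DETAILS, SEE EC.3.2 AND EC.3.3). For the $n^{1/5}$ bound, we group customers by trip length and location. In each group, we cut the sequence of Algorithm 1 into $R$ parts and serve each part during one lap of the goals. Dropoffs then lose a factor $R$. Beyond that, pickups lose at most the smaller of $n/(RQ)$ and $\sqrt{Q/R}$, up to constants. If $R^5\ge n$, one of these is at most $R$. □

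In our lower-bound instances for Theorem 4, some customers can walk all the way to their goals. A polynomial price persists without this feature.

**PROPOSITION 2.** *For every integer $\lambda\ge1$, there are arbitrarily large instances with price $\Omega((n/\lambda^2)^{1/12})$ on the uniform profiles with $w\le\lambda^{-1}\min_j\|H_j-G_j\|$.*

## 6. Conclusion

For planar routing with mandatory service and no deadlines, the need for upstream re-optimization depends on the structure of demand. With one destination, a single plan is within a constant factor of optimal for every common walking limit and speed. With arbitrary individual limits, a single trip has price $\Theta(\log n)$. With many destinations and a common limit, the price is $\Theta(n^{1/5})$.

Our results do not cover deadlines, the selection of customers, road networks, or fleets in which each vehicle may make only one trip. The best constants are also open.

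## Appendix EC.1: Proofs of statements on fixed plans (Section 3)

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. We use two standard facts.

- **(F1)** A curve of length $\ell$ comes within distance $2a$ of $O(1+\ell/a)$ squares of a grid of side $a$. To see this, cut the curve into pieces of length $a$.
- **(F2)** A closed serpentine of length $O(a+a^2/u)$ passes within $u$ of every point of a square of side $a$. Hence $n$ points in a unit square have a tour of length $O(\sqrt n)$ (Few 1955).

Lower bounds extend from special values of $n$ to all $n$ by adding requests with $H_j=G_j=O$.

**Proof of Lemma 1.** The lower bound holds because the vehicle has speed 1. For the upper bound, the vehicle waits at $O$ until time $\max_jW_j/S$, after which the speed constraints are redundant.

For the second statement, let $T^*=T^*(W,S)$ and $W'_j=\min\{W_j,ST^*\}$. An optimal solution respects $W'$, so $L^*(W')\le T^*$. Wait until time $T^*$ and then follow the best route for $\sigma$ under $W'$. This gives $T_\sigma(W,S)\le T^*+\rho L^*(W')\le(\rho+1)T^*$. □

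**Proof of Lemma 2.** If $\Gamma$ lies in the interior of $B$, join it to $\partial B$ by a doubled segment for (i), and take $\partial B$ for (ii). If $\Gamma$ avoids the interior, take $\partial B$ for (i) and $\Gamma\cup\partial B$ for (ii).

Otherwise, the endpoints of the interior arcs of $\Gamma$, counted with multiplicity, split $\partial B$ into an even number of pieces. Take $\partial B$ once, and the shorter of the two alternating families of pieces once more, for a length of at most $6a$. Adding these edges to the interior arcs, or to the remaining arcs, gives a connected multigraph with even degrees. Its Euler tour is the required curve.

The last claim in (i) holds because every segment that leaves $B$ meets $\partial B$. □

## Appendix EC.2: Proofs of statements on single trips (Section 4)

### EC.2.1. Proof of Theorem 1

Fix a profile $W$ of slope at most $\theta<1$. Put $\eta=(1-\theta)/2$, so that $\theta(1+\eta)\le1-\eta$. By Lemma 1, it suffices to prove $L_\pi(0)\le(1+\varepsilon)L^*(0)$ and
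$$L_\pi(W)\lesssim K\eta^{-2}L^*(W).\tag{EC.1}$$

A customer with $W_j\ge1$ can be met at $O$. Capping limits at 1 therefore preserves $L^*$ and does not decrease $L_\pi$, so we assume $W_j\le1$. Customers who share a home have equal limits and are treated as one. Let $\Gamma$ be a route of length $L^*(W)$, with meeting points $M_j$.

A cell $B$ containing a home is *small* if $2a_B\le W_j$ for every $H_j\in B$. Occupied descendants of small cells are small, and the root is not small. The outcome of Step 2 at a cell depends only on its descendants, so we may scan all small cells first. Let $P$ be the set of homes that are active at that moment.

*Claim 1: $L_\pi(W)\le(1+\varepsilon)\,t(P\cup\{O\})$.*

Let $Z$ and $Z'$ consist of $O$ and the active homes just before and just after a heavy cell $B$ is processed. Apply Lemma 2 to a shortest tour of $Z$. To the outer curve, add detours of length at most $a_B$ each to $p_B$ and, if $O\in B$, to $O$. This gives
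$$t(X_B)+t(Z')\le t(Z)+14a_B.$$

Let $\Lambda$ be the length of the tour in Step 3, plus the sum of $t(X_B)$ over heavy cells that are not small. Summing the inequality over these cells and using $a_B<t(X_B)/K$, we obtain
$$\Lambda\le t(P\cup\{O\})+14\Lambda/K.$$
Since $14/K=\varepsilon/2\le1/2$, we have $\Lambda\le(1+\varepsilon)\,t(P\cup\{O\})$.

Expanding only these cells in Step 4 produces the restriction of $\pi$ to $P$, with length at most $\Lambda$. Every other home lies in a maximal small heavy cell $B$. The homes of $B$ are consecutive in $\pi$, and all their customers can walk to $p_B\in P$. This proves Claim 1.

When $W=0$, no cell is small, so Claim 1 gives $L_\pi(0)\le(1+\varepsilon)L^*(0)$.

Now choose one home of $P$ in each maximal small cell, and let $J$ index these homes.

*Claim 2: $t(P\cup\{O\})\le|\Gamma|+K\sum_{j\in J}W_j$.*

A home in no small cell has limit 0 and lies on $\Gamma$. Let $B$ be the maximal small cell of $j\in J$. Step 2 ensures that $t(P\cap B)\le Ka_B\le KW_j/2$. This tour can be attached to $\Gamma$ at an extra cost of at most $2W_j$. Since $K\ge4$, Claim 2 follows.

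*Claim 3: (EC.1) holds if $|\Gamma|\ge\eta\max_jW_j$.*

Let $j\in J$ have maximal small cell $B$. The parent of $B$ contains a home with limit below $4a_B$, at distance at most $4a_B$ from $H_j$. Thus
$$W_j/8<a_B\le W_j/2.$$

Let $D_j$ be the closed ball of radius $\eta W_j$ around $M_j$. By assumption, $|\Gamma\cap D_j|\ge\eta W_j$. If $D_i$ and $D_j$ intersect, then $\|H_i-H_j\|\le(1+\eta)(W_i+W_j)$. Hence
$$W_i-W_j\le(1-\eta)(W_i+W_j),\qquad\text{so}\qquad W_i\le 2W_j/\eta .$$

The cells whose balls contain a given point $x$ therefore have $O(\log(2/\eta))$ distinct sides. Only $O(1)$ of them have a given side $a$, because each contains a home within $12a$ of $x$. Integrating along $\Gamma$ gives
$$\eta\sum_{j\in J}W_j\lesssim\log(2/\eta)\,|\Gamma|\lesssim|\Gamma|/\eta .$$
Claims 1 and 2 now give (EC.1).

*Claim 4: (EC.1) holds if $|\Gamma|<\eta\overline W$, where $\overline W=\max_jW_j$.*

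Let $W_i=\overline W$. For every $j$, we have $\|H_i-H_j\|\le(1+\eta)\overline W+W_j$. So $\overline W-W_j\le(1-\eta)\overline W+W_j$, which gives $W_j\ge\eta\overline W/2$. Also, $1=\max_j\|H_j\|\le\overline W+|\Gamma|\le2\overline W$. Thus $W_j\ge2u$ for all $j$, where $u=\eta/8$.

The uniform profile $u$ satisfies the hypothesis of Claim 3 with slope 0, since $L^*(u)\ge2(1-u)$. With (F2), this gives $L_\pi(u)\lesssim K/u$. Shrink the corresponding route toward $O$ by the factor $\alpha=\min\{1,|\Gamma|/u\}$. Customer $j$ now walks at most
$$(1-\alpha)\|H_j\|+\alpha u .$$

This is at most $W_j$ if $\alpha=1$ or $\|H_j\|\le W_j$. Otherwise $\|H_j\|-u\ge u$, and the walk is at most $\|H_j\|-|\Gamma|\le W_j$. The shrunken route is therefore feasible, and
$$L_\pi(W)\le\alpha L_\pi(u)\lesssim K|\Gamma|/u^2.\qquad\square$$

For Remark 1, fewer than $n$ cells are scanned. A cell declared heavy has $t(X_B)>28a_B$, so Claim 1 holds with factor 4. The other claims are unchanged.

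### EC.2.2. Proof of Proposition 1

*Upper bound.* Theorem 1 gives $O(1/\varepsilon)$. Next, let $\pi$ be optimal without walking, with $O=0$ and $\max_j\|H_j\|=1$. Shrinking its route toward $O$ gives
$$L_\pi(w)\le(1-w)^+L_\pi(0)\lesssim(1-w)^+\sqrt n.$$
Since $L^*(w)\ge2(1-w)^+$, its regret is $O(\sqrt n)$.

*Lower bound.* Let $m$ be the largest even integer not exceeding $\min\{1/\varepsilon,\sqrt{n/2}\}$. We may assume $m\ge18$. Place $2m^2$ homes at the points $(x/2m,\,y/m)$, for integers $0\le x<2m$ and $0\le y<m$. Let $O=(0,0)$. A serpentine gives $L^*(0)\le m+2$.

A sequence with $Z$ changes of row has length at least $(2m^2-1+Z)/2m$. If it is $(1+\varepsilon)$-optimal, its length is at most $m+4$, so $Z\le8m+1$. It thus consists of at most $9m$ runs, each within one row.

Under limit $w$, a run of $q$ homes costs at least $(q-1)/2m-2w$. For $w=1/72$, this gives
$$L_\pi(w)\ge m-\tfrac92-\tfrac m4\ge \tfrac m2.$$
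On the other hand, $T^*(w,S)\lesssim1/S$ by (F2) and Lemma 1. □

### EC.2.3. Proof of Theorem 2

**Upper bound.** Let $O=0$. Partition the plane into $O(1)$ cones, each with a unit vector $e$ such that $\|H/\|H\|-e\|\le1/2$ throughout the cone. Serve the cones in turn. Within a cone, use a depth-first order of the dyadic squares, so that the homes in any such square are consecutive.

Fix a profile and a cone, and let $\Lambda=L^*(W)$. If $\Lambda=0$, everyone meets at $O$. Otherwise, note that $\|H_j\|\le W_j+\Lambda/2$. A customer with $\|H_j\|\ge\Lambda$ can therefore walk to $\Lambda e$, because
$$\|H_j-\Lambda e\|\le\|H_j\|-\Lambda+\Lambda/2\le W_j.$$
Use this meeting point for everyone outside the four dyadic squares around $O$ with side in $(\Lambda,2\Lambda]$. Moving between that point and these squares costs $O(\Lambda)$.

Process the four squares recursively. For an occupied square of side $a$:

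- If all its customers have $W_j\ge2a$, meet them at its center.
- Otherwise, if $a\le\Lambda/n$, visit their homes. These visits cost $O(\Lambda)$ in total.
- Otherwise, process its children, at an extra cost of $O(a)$.

A square of the third kind is within $2a$ of the optimal route. By (F1), there are $O(\Lambda/a)$ such squares of side $a$. Each of the $O(\log n)$ sides contributes $O(\Lambda)$, as required.

**Lower bound.** Fix an integer $g\ge2$ with $(64^2-1)^g<64^{2g-2}/2$. Let $b=64^{g-1}$ and $a_i=b^{-i}$. The homes form the grid of spacing $a_h$ in $[0,1)^2$, so $n=b^{2h}$. Let $O=(0,0)$, and fix any sequence $\pi$.

Draw $\beta$ uniformly from $[-1,2]$, and choose one of the three lines
$$x=\beta,\qquad y=\beta+\tfrac23x,\qquad y=\beta-\tfrac23x$$
uniformly at random. Let $W_j$ be the distance from $H_j$ to this line. The profile has slope at most 1, and driving along the line gives $T^*(W,S)\lesssim1/S$. It remains to show that $\mathbb E\,L_\pi(W)=\Omega(h)$.

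Consider the six functions
$$\pm y-|x|,\qquad \pm x-|y-\tfrac23x|,\qquad \pm x-|y+\tfrac23x|,$$
two for each type of line. Each changes by at most $8s/3$ when both coordinates change by at most $s$. Three homes $p,q,r$, appearing in this order in $\pi$, form a *$\delta$-turn* if one of these functions is at least $\delta$ at both $p-q$ and $r-q$.

*Claim 1: Suppose that a subsequence of $b^2/2$ homes lies in an open square of side $2a_i$, and that its successive members are at $\ell_\infty$ distance at least $a_{i+1}$. Then it contains an $(a_{i+1}/8)$-turn.*

Rescale so that $a_{i+1}=1$. Subdivide the square $g$ times into $64\times64$ parts, ending with squares of side $1/32$.

Suppose first that two members $p$ and $r$, in this order, share a final square. Let $q$ be the member following $p$, which must precede $r$. Write $p-q=(x,y)$.

- If $|y|\ge\frac43|x|$, then $|y|-|x|\ge1/4$.
- Otherwise $|x|\ge3/4$, and $|x|-\big||y|-\frac23|x|\big|\ge|x|/3\ge1/4$.

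So one of the six functions is at least $1/4$ at $p-q$. It is at least $1/4-1/12>1/8$ at $r-q$.

Suppose instead that $b^2/2$ final squares are occupied. If every subdivided square had an unoccupied part, at most $(64^2-1)^g<b^2/2$ final squares would be occupied. So some square has all its parts occupied. Let $s\ge1/32$ be their side. Choose members in three parts whose centers form a translate of
$$8s\cdot\{(-3,0),\,(3,0),\,(0,4)\}.$$
According to which of these three vertices comes second in $\pi$, use $x-|y-\frac23x|$, $-x-|y+\frac23x|$ or $-y-|x|$, respectively. This function is at least $8s$ at both differences of centers. It is thus at least $8s-8s/3>1/8$ at both differences of homes. This proves Claim 1.

*Claim 2: For $0\le i<h$, there are $r_i$ turns with $\delta_i=a_{i+1}/8$, spanning disjoint intervals of $\pi$ for each fixed $i$, such that $\sum_ia_i^2r_i\ge h/4-1$.*

For $0\le i\le h$, split $\pi$ greedily into level-$i$ pieces. The first home of a piece is its *leader*. A new piece starts at the first home at $\ell_\infty$ distance at least $a_i$ from the current leader.

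Let $N_i$ be the number of pieces, and put $\nu_i=a_i^2N_i$. A piece lies in an open square of side $2a_i$, so it contains at most four points of the subgrid of spacing $a_i$. Hence $\nu_i\ge1/4$. Also $\nu_0=1$.

Inside each level-$i$ piece, group the level-$(i+1)$ leaders into runs of $b^2/2$ successive leaders, discarding any remainder. Claim 1 gives a turn in each run, so $r_i\ge2N_{i+1}/b^2-N_i$. Therefore
$$\sum_{i<h}a_i^2r_i\ \ge\ \sum_{i<h}(2\nu_{i+1}-\nu_i)\ \ge\ \sum_{i=1}^h\nu_i-\nu_0\ \ge\ h/4-1 .$$

*Claim 3: $\mathbb E\,L_\pi(W)\ge\frac1{36}\sum_i\delta_i^2r_i$.*

Take optimal meeting points for $\pi$. Let $z_p$ be the $y$-coordinate of the meeting point of home $p$ if the line is vertical, and its $x$-coordinate otherwise.

Call a $\delta$-turn $(p,q,r)$ *effective* if the line has the type of the turn's function, and $\beta$ is within $\delta/4$ of the value for which it passes through $q$. That value lies in $[-2/3,5/3]$, so each turn of Claim 2 is effective with probability $\delta/18$.

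In an effective turn, $q$ has limit at most $\delta/4$. The limit of $p$ is at most $\delta/4$ plus the absolute-value term of the function at $p-q$, and likewise for $r$. Thus $z_p-z_q$ and $z_r-z_q$ have the same sign and magnitude at least $\delta/2$.

Let $\xi_i$ count the effective turns at level $i$. Build a subsequence of stops, starting from the two depot visits. For $i=0,1,\dots$, insert the three stops of each effective level-$i$ turn whose interval contains no stop inserted earlier. At most $3\sum_{i'<i}\xi_{i'}$ turns are skipped at level $i$.

Each insertion places both a rise and a fall of at least $\delta_i/2$ between two successive stops. It therefore increases the total variation of $z$ by at least $\delta_i$. This variation is at most $L_\pi(W)$, so
$$L_\pi(W)\ge\sum_i\delta_i\Big(\xi_i-3\sum_{i'<i}\xi_{i'}\Big)\ge\Big(1-\frac3{b-1}\Big)\sum_i\delta_i\xi_i\ge\frac12\sum_i\delta_i\xi_i .$$
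Taking expectations proves Claim 3. Since $\delta_i=a_i/8b$ and $b$ is a constant, Claim 2 completes the proof. □

## Appendix EC.3: Proofs of statements on dial-a-ride (Section 5)

Sort the trip lengths $d_j=\|H_j-G_j\|$ so that $d_1\ge\dots\ge d_n$. Let $\tau$ be the length of a shortest tour through $O$ and all goals. Fix a uniform limit $w$, and let $\Gamma$ be a route of length $L^*=L^*(w)$. Customer $j$ rides a distance of at least $(d_j-w)^+$, so
$$L^*\ge\max\Big\{\tau,\ (d_1-w)^+,\ \frac1Q\sum_j(d_j-w)^+\Big\}.\tag{EC.2}$$
By Lemma 1, it suffices to bound route lengths. None of the fixed plans constructed below depends on $w$, and Algorithm 1 is used with $\varepsilon=1$.

### EC.3.1. Proof of Theorem 3

Let $G$ be the goal. Split the sorted customers into batches of $Q$, the last possibly smaller. Drive to $G$, serve each batch by a loop ordered by Algorithm 1 with depot $G$, and return to $O$. Travel between $O$ and $G$ costs $\tau\le L^*$.

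Let $D_i$ and $D_i'$ be the largest and smallest trip lengths in batch $i$. For $i\ge2$, all $Q$ trips in batch $i-1$ have length at least $D_i$. So (EC.2) gives $\sum_i(D_i-w)^+\le2L^*$.

By (EC.1), it suffices to find closed curves through $G$ of total length $O(L^*)$, where curve $i$ passes within $w$ of the homes in batch $i$. In either norm, a circle of radius $r$ has length at most $8r$.

If $w\ge D_i/2$, take the circle of radius $(D_i-w)^+\le w$ around $G$, with a doubled radius. Homes outside the circle are within $w$ of it, and homes inside are within $w$ of $G$. The length is at most $10(D_i-w)^+$.

If $w<D_i/2$, let $U_i$ be the open annulus around $G$ with radii $D_i'$ and $D_i$. Take its two boundary circles, a radius of the outer circle, and $\Gamma\cap U_i$. This set is connected, since $\Gamma$ visits $G\notin U_i$. It passes within $w$ of each home, since a walk that leaves the closed annulus meets a boundary circle. Doubling it gives a closed curve of length at most
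$$2|\Gamma\cap U_i|+34D_i\le2|\Gamma\cap U_i|+68(D_i-w).$$
The annuli are disjoint, so the total length is $O(L^*)$. □

### EC.3.2. Proof of Theorem 4: upper bounds

Removing customers cannot increase $L^*$. Applying Theorem 3 to each goal in turn therefore gives $O(k)$.

Alternatively, follow the goal tour and fetch each customer by a separate loop from that customer's goal. This costs at most $\tau+2\sum_j(d_j-w)^+\le(1+2Q)L^*$, which gives $O(Q)$.

For the third bound, let $\nu\le n$ be a power of two, and consider the class of customers with $\nu\le j<2\nu$. Put $d=d_\nu$ and $R=\lceil\nu^{1/5}\rceil$. We serve this class by a closed route from $O$ of length $O(RL^*)$. Summing over $\nu$ then gives $O(n^{1/5})L^*$.

If $d=0$, the goal tour suffices, so assume $d>0$. By (EC.2),
$$\max\{1,\nu/Q\}\,(d-w)^+\le L^*.\tag{EC.3}$$

*Blocks.* Take a grid of side $d/8$, whose squares have diameter at most $d/4$. A *block* consists of the customers in the class with a given home square and a given goal square. Trips have length at most $d$, so each square is used by $O(1)$ nonempty blocks. By (F1), their total number satisfies
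$$N\lesssim1+\tau/d.$$

Let $\gamma_B$ be a shortest tour of the goals in block $B$. Then $\sum_B|\gamma_B|\lesssim\tau$. If $\tau\ge d$, this follows from Lemma 2(i) and $Nd\lesssim\tau$. If $\tau<d$, it follows from $N=O(1)$ and $|\gamma_B|\le\tau$.

*The plan.* Visit one goal of each block along the goal tour, and serve the block from there. For a block with $n_B$ customers:

1. Order its homes by Algorithm 1, with one of them as depot. Call this order $\pi_B$.
2. Cut $\pi_B$ into at most $R$ consecutive *parts* of at most $\lceil n_B/R\rceil$ customers.
3. For each part, drive one lap of $\gamma_B$. List the part's customers in the order in which the lap meets their goals, and cut this list into *batches* of $Q$, the last possibly smaller.
4. At the first goal $A$ of a batch, make a loop that collects the batch in the order $\pi_B$ and returns to $A$. Drop these customers off as the lap continues.

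Travel outside the loops costs $O(R\tau)$. Each part has at most $\mu_B=\lceil n_B/(RQ)\rceil$ batches, so the class has $m\le RN+\nu/Q$ batches. By (EC.3) and the bound on $N$,
$$m\,(d-w)^+\lesssim RL^*.\tag{EC.4}$$
It remains to bound the loops.

*Case 1: $w\ge d/4$.* Consider a batch with first goal $A=G_i$. Let $\ell$ be the lap length between its first and last goals. All its homes are within $d+\ell$ of $A$ and within $d/4$ of $H_i$. Put
$$\alpha=\frac{(d+\ell-w)^+}{3d/4+\ell}\in[0,1].$$
The point $A+\alpha(H_i-A)$ is within $(1-\alpha)(d+\ell)+\alpha d/4\le w$ of all these homes. Meeting the whole batch there costs at most
$$2\alpha d\le\tfrac83\big((d-w)^++\ell\big).$$
The lengths $\ell$ sum to $O(R\tau)$, so (EC.4) bounds the total by $O(RL^*)$.

*Case 2: $w<d/4$.* Here (EC.2)–(EC.4) and the bound on $N$ give
$$md\lesssim RL^*,\qquad Nd\lesssim L^*,\qquad \nu d/Q\lesssim L^*.$$

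Let $L_B(u)$ be the single-trip length of $\pi_B$ under a uniform limit $u\ge w$. Take the meeting points attaining $L_B(u)$. Move each one toward its home by at most $u-w$, until it respects the limit $w$. Each point is then within $3d/2$ of every goal of the block.

A loop now costs at most $3d$, plus $2(u-w)$ per customer, plus the length of its part's section of the route attaining $L_B(u)$. Each section is used by at most $\mu_B$ loops. The terms $3d$ sum to $O(RL^*)$. The remaining cost of block $B$ is at most
$$\mu_BL_B(u)+2n_B(u-w).\tag{EC.5}$$
We choose $u$ separately for each block.

- If $\mu_B\le R$, take $u=w$. Let $U_B$ be the interior of the home square. By (EC.1) and Lemma 2(i), $L_B(w)\lesssim|\Gamma\cap U_B|+d$. Over these blocks, (EC.5) sums to $O(R(L^*+Nd))=O(RL^*)$.
- If $\mu_B>R$, then $R^2Q<n_B\le R^5$. Hence $Q<R^3$ and $\mu_B\le2n_B/(RQ)$. Take $u=w+d/R^2$. By (EC.1) and (F2), $L_B(u)\lesssim dR^2$. So (EC.5) is at most a constant times
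$$\frac{n_B}{RQ}\,dR^2+\frac{n_Bd}{R^2}\le\frac{2Rn_Bd}{Q}.$$
Over these blocks, this sums to $O(R\nu d/Q)=O(RL^*)$.

In both cases, the class costs $O(RL^*)$. □

### EC.3.3. Proofs of the lower bounds

**Proof of Lemma 3.** Cut the plan into $E$ consecutive segments with $2Q$ pickups each. At most $Q$ customers are on board at the end of a segment, so at least $Q$ are both picked up and dropped off within it.

Suppose that segment $e$ has pickups from $x_e$ distinct homes and dropoffs at $y_e$ distinct goals. Then $x_ey_e\ge Q$. Also $\sum_ex_e\le X+E$ and $\sum_ey_e\le Y+E$. By the Cauchy–Schwarz inequality,
$$(X+E)(Y+E)\ge\Big(\sum_e\sqrt{x_ey_e}\Big)^2\ge E^2Q.\qquad\square$$

**Proof of Theorem 4: tightness in $n$ and $k$.** Let $R$ be even and $O=(0,0)$. The homes form the $R^2\times R^2$ grid of spacing $R^{-2}$ in $[0,1)^2$. The goals are $(i/R,0)$ for $0\le i<R$. Create one customer for each home-goal pair, and set $Q=R^3/2$. Then $n=R^5$, $k=R$ and $E=R^2$.

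At $w=0$, list the homes along a serpentine of length $O(R^2)$. Use $2R^2$ trips, each taking all customers from $R^2/2$ consecutive homes. Each trip costs $O(1)$ beyond its section of the serpentine, so $T^*(0,S)\lesssim R^2$. At $w=2$, everyone can walk to their goal, so $T^*(2,S)\le4/S$.

Now take any plan. If $Y\ge R^2$, then $T_\sigma(2,S)\ge Y/R\ge R$. Otherwise, Lemma 3 gives $X\ge R^5/4-R^2\ge R^5/8$, so $T_\sigma(0,S)\ge R^3/8$. Either way, the ratio is $\Omega(SR)$, where $R=k=n^{1/5}$. □

**Proof of Theorem 4: tightness in $Q$.** Let $O=(0,0)$. For $i=1,\dots,2Q^2$, create a class of $n_i=4^iQ$ customers with homes $(x/n_i,2^{-i})$ and goals $(x/n_i,0)$, for $x=1,\dots,n_i$. Given a plan, let $\ell$ be the length of the path through the goals in dropoff order.

If $\ell\ge Q$, take $w=1/2$. Everyone can walk to their goal, so $T^*\le3/S$, while $T_\sigma\ge Q$.

Suppose that $\ell<Q$. A *round* is a maximal run of consecutive pickups. Let $B_i$ count the rounds that contain a class-$i$ pickup. Among the class-$i$ customers of one round, all but one stay on board from the first of their dropoffs until their own. Each of them thus spans a section of the dropoff path of length at least $1/n_i$.

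Each edge of that path is spanned by at most $Q$ customers. Hence
$$\sum_i\frac{n_i-B_i}{n_i}\le Q\ell<Q^2,$$
and some class $i$ has $B_i>n_i/2$.

Take $w=2^{-i-1}$. In each of these $B_i$ rounds, the vehicle leaves the horizontal axis, reaches height at least $2^{-i-1}$, and returns. Thus $T_\sigma\ge2^{-i}B_i\ge2^{i-1}Q$.

Under this limit, the classes above $i$ can walk to their goals and be served in one sweep of the axis. Each class $i'\le i$ can be served in one sweep with $4^{i'}$ loops, each collecting $Q$ consecutive customers at cost $O(2^{-i'})$. Hence $T^*\lesssim2^i/S$, and the ratio is $\Omega(SQ)$. □

**Proof of Proposition 2.** Let $R$ be even and $O=(0,0)$. The goals form the $R^2\times R^2$ grid of spacing $R^{-2}$ in $[0,1)^2$. The homes form a $\lambda R^4\times\lambda R^4$ grid of spacing $\lambda^{-2}R^{-4}$, in the square of side $1/\lambda$ with lower-left corner $(2,0)$. Create one customer for each home-goal pair. All trips have length at least 1, and $n=\lambda^2R^{12}$. Set $E=R^2$ and $Q=n/(2R^2)$.

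At $w=0$, use $2R^2$ trips, each taking all customers from one section of the home serpentine. That serpentine has length $O(R^4)$, and each trip tours the goals at cost $O(R^2)$. So $T^*(0,S)\lesssim R^4$.

At $w=1/\lambda$, all customers gather at the center of the home square. Each trip serves one section of the goal serpentine, so $T^*(1/\lambda,S)\lesssim R^2/S$.

If a plan has $Y\ge R^5$, it costs at least $R^3$ under every limit. Otherwise, Lemma 3 gives $X\ge\lambda^2R^9/4-R^2\ge\lambda^2R^9/8$, and the plan costs at least $R^5/8$ at $w=0$. Either way, the ratio is $\Omega(SR)$, where $R=(n/\lambda^2)^{1/12}$. □
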